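# Release-Times in Stochastic Task Networks

Claude

*Autonomous unpublished manuscript*

### A Direct Proof of Optimality

**Abstract.** Planned release-times make the start-times of tasks with random durations more predictable, at the price of delaying them. Given an acyclic network of $n$ tasks, a sample of $m$ duration scenarios and a tolerance $w \ge 0$, Mountakis, Klos and Witteveen ask for release-times that minimize the sum of start-times, such that in each sampled scenario each task starts within $w$ of its release-time. They show that dynamic programming solves this problem in time $O(n^2m)$. Their proof eliminates the release-times, passes to a Simple Temporal Problem (STP), and resolves a cyclic shortest-path recurrence. We prove the same result by one short induction on the original constraints, using none of these steps. The induction shows that a forward pass through the network makes every release-time and every start-time as small as feasibility permits.

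**Keywords:** Activity network · Stochastic scheduling · Release-times · Least element

## 1 Introduction

In a *stochastic task network*, tasks with random durations are partially ordered by precedence constraints. If each task starts as soon as its predecessors finish, its start-time inherits their uncertainty. This is inconvenient when people or equipment must be booked in advance. One remedy is to give each task a *planned release-time* before which it may not start. The plan is *stable* on a sample of scenarios if, in each of them, no task starts more than $w$ time-units after its release-time.

As an example, take a chain of tasks $1 \to 2 \to 3$ with $w = 1$. Suppose tasks 1 and 2 last 2 and 5 days in one scenario, and 5 days and 1 day in another. If task 1 is released on day 0, then task 2 is ready on day 2 or day 5, so it cannot be released before day 4. Released on day 4, it starts on day 4 or day 5. Task 3 is then ready on day 9 or day 6, so it cannot be released before day 8. The example suggests a rule:

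> Visit the tasks in precedence order. Release each one $w$ time-units before the latest moment, over all sampled scenarios, at which it becomes ready, but not before time zero.

The main result of Mountakis, Klos and Witteveen [7] is a dynamic programming algorithm, amounting to this rule, that finds optimal stable release-times in time $O(n^2m)$. Their proof is the only one we know of. It begins with an exchange argument that expresses the release-times through the start-times. The resulting problem is recast as an STP, whose earliest solution is given by shortest paths in a distance graph [4]. That graph has cycles, so a further lemma is needed to turn the shortest-path equations into a recursion.

Those cycles arise from eliminating the release-times, which ties the $m$ start-times of each task to one another. We keep the release-times and compare the output of the rule, task by task, with an arbitrary feasible solution. No reformulation or shortest-path theory is then needed.

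The problem, the recursion and the time bound are due to [7], as is the observation that all start-times can be minimized simultaneously. Our contribution is the proof, and its ingredients are classical. The induction is the usual one for the forward pass of the critical path method [5], an instance of the "greedy stays ahead" argument [6]. Solving a linear program by exhibiting a least feasible point is the theme of Cottle and Veinott [3]. In related models, release dates are chosen from sampled durations in safe scheduling [1], and earliest schedules of auxiliary graphs are used to guarantee start-times in anchor-robust scheduling [2]. Our proof relies on no result from these works.

**Organization.** Section 2 states the problem and its linear programming (LP) form. Section 3 gives the algorithm and the proof, and then recovers the STP characterization of [7] as a consequence. Section 4 concludes.

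## 2 Problem Definition

Let $G(V,E)$ be a directed acyclic graph on the tasks $V = \{1,\dots,n\}$, where an arc $(i,j)$ means that $j$ must wait for $i$ to finish. Let $\mathcal P$ be a sample of $m \ge 1$ scenarios, and let $d_{ip} \ge 0$ be the duration of task $i$ in scenario $p$. Fix a tolerance $w \ge 0$; a negative tolerance could never be met. We write $t_j$ for the release-time of task $j$ and $s_{jp}$ for its start-time in scenario $p$. Throughout, a maximum over an empty set of predecessors is $0$. The problem of [7] is

$$\min_{t \ge 0}\quad F := \sum_{j \in V,\, p \in \mathcal P} s_{jp} \tag{P}$$

subject to

$$s_{jp} = \max\Big\{\max_{(i,j)\in E}(s_{ip}+d_{ip}),\; t_j\Big\} \qquad j \in V,\ p \in \mathcal P, \tag{1}$$

$$s_{jp} \le t_j + w \qquad j \in V,\ p \in \mathcal P. \tag{2}$$

Equation (1) is the dispatching rule, and (2) is the stability requirement.

**LP Formulation.** The linear program of [7], which we call (LP), minimizes the same objective subject to

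$$s_{ip} + d_{ip} \le s_{jp} \qquad (i,j) \in E,\ p \in \mathcal P, \tag{3}$$

$$0 \le t_j \le s_{jp} \le t_j + w \qquad j \in V,\ p \in \mathcal P. \tag{4}$$

Every feasible solution of (P) satisfies (3) and (4). This is the only relation between the two problems that we use.

## 3 Direct Computation of Planned Release-Times

**The Forward Pass.** Algorithm 1 spells out the rule of the introduction. The quantity $r_{jp}$ is the time at which task $j$ becomes ready in scenario $p$.

---

**Algorithm 1**

**for** each task $j$, in a topological order of $G$, **do**

1. $r_{jp} \leftarrow \max_{(i,j)\in E}\,(s_{ip}+d_{ip})$ for all $p \in \mathcal P$
2. $t_j \leftarrow \max\{0,\ \max_{p \in \mathcal P} r_{jp} - w\}$
3. $s_{jp} \leftarrow \max\{r_{jp},\, t_j\}$ for all $p \in \mathcal P$

**end for**

---

**Theorem 1.** *For any acyclic $G$, any sample of $m \ge 1$ scenarios and any $w \ge 0$, the output $(s,t)$ of Algorithm 1 is feasible for (P). Moreover, $s \le s'$ and $t \le t'$ componentwise for every feasible solution $(s',t')$ of (LP). Hence $(s,t)$ is optimal for both (P) and (LP). The algorithm takes $O(m(n+|E|)) \subseteq O(n^2m)$ operations.*

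*Proof.* Steps 1 and 3 give (1). Step 2 gives $t_j \ge 0$ and $r_{jp} \le t_j + w$. Since also $t_j \le t_j + w$, Step 3 gives (2). So $(s,t)$ is feasible for (P), and therefore for (LP).

Let $(s',t')$ satisfy (3) and (4). We use induction along the topological order. Fix $j$, and suppose that $s_{ip} \le s'_{ip}$ for all predecessors $i$ of $j$ and all $p$. By (3) and (4),

$$r_{jp} \;\le\; \max_{(i,j)\in E}(s'_{ip}+d_{ip}) \;\le\; s'_{jp} \;\le\; t'_j + w \qquad \text{for all } p.$$

This includes tasks without predecessors, because $s'_{jp} \ge 0$. As $t'_j \ge 0$, Step 2 yields $t_j \le t'_j \le s'_{jp}$. Thus both $r_{jp}$ and $t_j$ are at most $s'_{jp}$, and Step 3 yields $s_{jp} \le s'_{jp}$. This completes the induction. Summing over $j$ and $p$ proves optimality for (LP), and so for (P).

A topological order is found in $O(n+|E|)$ operations, after which each task and each arc costs $O(m)$. ∎

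If all in-degrees are at most $\delta \ge 1$, then $|E| \le n\delta$, which gives the finer bound $O(nm\delta)$ of [7]. Componentwise minimality also shows that the same output minimizes every objective that is nondecreasing in $s$ and $t$, such as the average makespan or tardiness over the sample.

**Recovering the STP Solution.** The proof of the main result is complete. It remains to compare Algorithm 1 with the formulation in [7]. The STP studied there consists of $s \ge 0$, the constraints (3), and

$$s_{jp} - s_{jq} \le w \qquad j \in V,\ p,q \in \mathcal P. \tag{5}$$

**Corollary 1.** *The start-times $s$ computed by Algorithm 1 form the earliest, that is, componentwise least, solution of this STP. The release-times satisfy $t_j = \max\{0,\ \max_p s_{jp} - w\}$.*

*Proof.* By (3) and (4), $s$ solves the STP. If $s'$ is any solution, then setting $t'_j = \min_p s'_{jp}$ makes $(s',t')$ feasible for (LP), so $s \le s'$ by Theorem 1. In the formula for $t_j$, the inequality "$\ge$" follows from (4), and "$\le$" follows from Step 2 and $r_{jp} \le s_{jp}$. ∎

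Since $r_{jp} \ge 0$, Steps 2 and 3 combine into

$$s_{jp} = \max\big\{r_{jp},\ \max_{q \in \mathcal P} r_{jq} - w\big\}.$$

With $l(s_{jp}) = -s_{jp}$ and $k_{jp} = -r_{jp}$, this is exactly the recursion in Lemma 2 of [7].

Two details of the pseudocode printed in [7] differ from ours. First, it has a maximum where that lemma has a minimum, and it returns $l$ in place of $-l$. We read these as misprints. Second, it sets $t_j = \max_p s_{jp} - w$, which is negative for the initial task when $w > 0$. Truncating at zero, as in Corollary 1, restores the constraint $t \ge 0$ and changes no start-time.

## 4 Conclusion

On a finite sample, optimal stable release-times for an acyclic task network are obtained by giving each task in turn the smallest release-time that stability allows. This choice never harms a later task, because earlier start-times can only make its successors ready earlier. One induction turns this observation into a complete proof of the main result of [7], with the same running time.

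**Future Work.** Like the original result, Theorem 1 guarantees stability only on the sampled scenarios. Mountakis et al. ask how the probability of a violation in an unseen scenario depends on $m$, and we have not addressed that question. Step 2 may be a useful starting point, since it shows that each release-time is either zero or attained by a single scenario.

## References

1. Baker, K.R., Trietsch, D.: Principles of Sequencing and Scheduling, 2nd edn. Wiley (2019)
2. Bendotti, P., Chrétienne, P., Fouilhoux, P., Pass-Lanneau, A.: Dominance-based linear formulation for the anchor-robust project scheduling problem. arXiv:2106.12055 (2021)
3. Cottle, R.W., Veinott Jr., A.F.: Polyhedral sets having a least element. Math. Program. **3**, 238–249 (1972)
4. Dechter, R., Meiri, I., Pearl, J.: Temporal constraint networks. Artif. Intell. **49**, 61–95 (1991)
5. Kelley Jr., J.E.: Critical-path planning and scheduling: mathematical basis. Oper. Res. **9**, 296–320 (1961)
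6. Kleinberg, J., Tardos, É.: Algorithm Design, Sect. 4.1. Addison-Wesley (2006)
7. Mountakis, K.S., Klos, T., Witteveen, C.: Stochastic task networks: trading performance for stability. In: Salvagnin, D., Lombardi, M. (eds.) CPAIOR 2017. LNCS, vol. 10335, pp. 302–311. Springer (2017). doi:10.1007/978-3-319-59776-8_25
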